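# Identifying Rates of Aging from Cross-Sectional Data by Counting Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent-variable model is scientifically useful only to the extent that the data determine it. Pierson et al. (2019) showed that their model of multidimensional aging is determined by cross-sectional data, up to a permutation of the latent coordinates, when the map from latent states to features is a smooth order isomorphism. Their proof uses six lemmas and rests on an analysis of Jacobians. We give a self-contained proof consisting of one pigeonhole argument and one comparison of two events. It uses no derivatives and does not classify order isomorphisms. For priors with full support, including the lognormal prior of the original model, it also removes the implicit assumption that competing maps have the same image.

## 1 Introduction

Many studies of aging measure each participant once, yet aim to describe how individuals change. Pierson et al. (2019) address this by giving each individual a vector of latent rates and modeling the observed features as a nonlinear function of those rates multiplied by age. Their main theorem (their Proposition 1) says that this function is identifiable up to permutation if it and its inverse are monotone and twice continuously differentiable.

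Their proof compares two candidate functions through the induced map $q$ between latent spaces, and classifies $q$ completely. Taylor's theorem and the inverse function theorem show that the Jacobian and its inverse are non-negative. A matrix lemma makes the Jacobian monomial, a continuity argument fixes its sparsity pattern, and integration shows that $q$ acts coordinate by coordinate. Only then is the distribution of the data used. Order theory offers classifications without calculus (Section 4), but these also need $q$ to be a bijection of the latent space. When there are more features than latent dimensions, that needs a separate argument, because equality in distribution directly defines $q$ only almost everywhere.

In this paper, we show that the classification can be skipped. Every threshold on an input coordinate of $q$ must be detected by some output coordinate, and no output coordinate can serve two different inputs. Since there are as many inputs as outputs, they pair off. Paired coordinates rank individuals in the same way and have the same distribution, so they are equal. This argument needs $q$ only on a dense set.

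We state the result in Section 3. The whole proof is in Appendices A.1 and A.2.

## 2 Model

Following Pierson et al., the features $x_t\in\mathbb R^d$ of an individual of age $t>0$ are

$$x_t=f(rt)+\epsilon', \tag{1}$$

where $r$ is a vector of $k$ positive rates with a known prior and $\epsilon'$ is independent noise. We fix one age $t$, write $Z=rt$, and use $\overset{d}{=}$ for equality in distribution.

**Domain.** We take $f$ to be defined on $I^k$, where $I$ is an open interval and $Z$ takes values in $I^k$. The main cases are $I=\mathbb R$ and $I=(0,\infty)$. Supports are taken within $I^k$, so $Z$ has *full support* if every non-empty open subset of $I^k$ has positive probability.

**Prior.** We assume that the coordinates of $r$ are identically distributed, as they are under the original prior $\mathrm{lognormal}(0,\sigma_r^2\,\mathrm{Id})$. They need not be independent or have a density.

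## 3 Identifiability

Can two different functions in (1) produce the same data? We study this question for the class of functions considered by Pierson et al. Write $u\preceq v$ when $u_i\le v_i$ for every $i$.

**Definition 1.** A map $f$ from a subset of $\mathbb R^k$ to $\mathbb R^d$ is an *order isomorphism* if $u\preceq v\iff f(u)\preceq f(v)$ throughout its domain.

Such a map is injective, but need not be surjective.

### 3.1 Noiseless setting ($\epsilon'=0$)

**Proposition 1.** *Let $Z$ have identically distributed coordinates, and let $f_1,f_2\colon I^k\to\mathbb R^d$ be continuous order isomorphisms with $f_1(Z)\overset{d}{=}f_2(Z)$. Suppose that either*

*(a) $Z$ has full support, or*

*(b) $f_1$ and $f_2$ have the same image.*

*Then there is a permutation matrix $P$ such that $f_1(Pv)=f_2(v)$ for every $v$ in the support of $Z$.*

We outline the argument here and give the details in Appendix A. It has a single lemma, proved by the count described in the introduction.

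**Lemma 1.** *Let $D$ be dense in $I^k$ and let $q\colon D\to\mathbb R^k$ be an order isomorphism. There is a permutation $\pi$ of $\{1,\dots,k\}$ such that, for all $i$ and all $u,v\in D$,*

$$u_i<v_i\implies q_{\pi(i)}(u)<q_{\pi(i)}(v). \tag{2}$$

We apply this to $q=f_1^{-1}\circ f_2$, wherever that map is defined. By (2), one of the events $\{Z_i\le s\}$ and $\{q_{\pi(i)}(Z)\le s\}$ contains the other. They have the same probability, so they agree almost surely, and hence $q_{\pi(i)}(Z)=Z_i$ almost surely.

**Relation to the original statement.** For the lognormal prior, restrict $f_1$ and $f_2$ to $(0,\infty)^k$ and apply case (a). This gives the theorem of Pierson et al. at every possible latent state, with continuity in place of their four smoothness assumptions.

Their statement does not spell out conditions on the prior, but their proof uses both of the assumptions in case (b). It uses a common image to treat $q$ as a bijection, and identical marginals to treat each univariate factor of $q$ as measure preserving. Their final lemma then gives equality on the support of the marginal. Case (b), with the supplement in Appendix A.3, therefore covers everything their argument covers.

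These conventions cannot simply be dropped. Even for smooth maps, the statement can fail if the marginals differ, if equality is demanded off the support, or if neither (a) nor (b) holds (Appendix B).

### 3.2 Noisy setting ($\epsilon'\neq0$)

As in the original paper, known noise is removed by deconvolution. We make explicit a condition under which this is valid. Example 4 shows that some condition is needed.

**Corollary 1.** *Suppose that $\epsilon'$ is independent of $Z$ and that its characteristic function is non-zero on a dense set. Then Proposition 1 holds with the hypothesis $f_1(Z)\overset{d}{=}f_2(Z)$ replaced by $f_1(Z)+\epsilon'\overset{d}{=}f_2(Z)+\epsilon'$.*

The noise in the original implementation is a ReLU network applied to a Gaussian vector, plus Gaussian error. It has all exponential moments, so its characteristic function is real analytic and not identically zero. It therefore meets the condition.

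## 4 Related work

**Identifiability of generative models.** The theorem, the use of the comparison map $q$ in this setting, and the reduction by deconvolution are due to Pierson et al. (2019). We know of no other published proof of their theorem. Xi and Bloem-Reddy (2023) study indeterminacy through measure-preserving maps of the latent space, and identify triangular monotone generators. There, the triangular structure fixes an ordering of the coordinates in advance.

**Order automorphisms.** The coordinatewise form of bijective order isomorphisms is known without smoothness. Artstein-Avidan and Slomka (2011) treat general finite-dimensional cones. Lemmens et al. (2019) give extensions and describe the earlier work of Alexandrov, Zeeman, and Noll and Schäffer.

The simplest such proof we know is that of García-Parrado Gómez-Lobo and Minguzzi (2011), who treat the plane and note that the argument extends to $k$ factors. They recognize axis-parallel segments as totally ordered intervals, show that axes map to axes, recover the values off the axes using surjectivity, and deduce continuity. To obtain Proposition 1(a) this way, one would still have to prove that the images coincide, and then treat the univariate factors. Lemma 1 replaces both the classification and the argument about images with one count.

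**Dimension of partial orders.** That count adapts the lower-bound argument of Dushnik and Miller (1941), in which $k$ suitably chosen incomparable pairs require $k$ different linear orders. The closest result we know to Lemma 1 is in Smythe et al. (2025, Sections 6–7). They study the representations of $\mathbb Q^k$, and of certain dense subsets of it, by $k$ orders, and observe that for $\mathbb Q^k$ these are just the permutations of the coordinate orders. We do not claim this rigidity as new. Our contribution is its short proof by thresholds and its use to bypass the classification of $q$.

**Comonotonicity.** Our last step is the standard fact that comonotone random variables with the same distribution are almost surely equal (see Dhaene et al., 2002, for background). We include its proof.

## 5 Discussion

We have shown that identifiability in this model follows from the order structure and the univariate marginals of the prior. Continuity serves only to ensure measurability and to pass from almost sure equality to equality on the support. The argument does rely on knowing the distribution of $f(rt)$. It does not address the conjecture of Pierson et al. that identifiability persists when the noise distribution is unknown.

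## A Proofs

### A.1 Pairing the coordinates

**Lemma 1 (restated).** *If $D$ is dense in $I^k$ and $q\colon D\to\mathbb R^k$ is an order isomorphism, then some permutation $\pi$ satisfies $u_i<v_i\implies q_{\pi(i)}(u)<q_{\pi(i)}(v)$ for all $i$ and all $u,v\in D$.*

*Proof.* A *threshold* is a pair $(i,s)$ with $1\le i\le k$ and $s\in I$. Say that $j$ *detects* $(i,s)$ if $q_j(u)<q_j(v)$ for all $u,v\in D$ with $u_i<s<v_i$.

*Every threshold is detected.* Otherwise, for each $j$ there are $u^j,v^j\in D$ with $u^j_i<s<v^j_i$ and $q_j(u^j)\ge q_j(v^j)$. Since $D$ meets every non-empty open box in $I^k$, we can choose $u,v\in D$ with $u_i<s<v_i$ such that $u\succeq u^j$ and $v\preceq v^j$ for all $j$. Then

$$q_j(u)\ge q_j(u^j)\ge q_j(v^j)\ge q_j(v)\qquad\text{for every } j.$$

So $u\succeq v$, contradicting $u_i<v_i$.

*No $j$ detects both $(i,s)$ and $(i',s')$ with $i\ne i'$.* Choose $u,v\in D$ with $u_i<s<v_i$ and $v_{i'}<s'<u_{i'}$. Detecting both would give $q_j(u)<q_j(v)<q_j(u)$.

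The sets $J_i=\{j: j\text{ detects }(i,s)\text{ for some }s\}$ are thus $k$ disjoint non-empty subsets of $\{1,\dots,k\}$. Hence $J_i=\{\pi(i)\}$ for a permutation $\pi$, and $\pi(i)$ detects $(i,s)$ for every $s$. Given $u_i<v_i$, take $s$ strictly between them. ∎

### A.2 Identifiability in the noiseless setting

**Proposition 1 (restated).** *Let $Z$ have identically distributed coordinates, and let $f_1,f_2\colon I^k\to\mathbb R^d$ be continuous order isomorphisms with $f_1(Z)\overset{d}{=}f_2(Z)$. If (a) $Z$ has full support or (b) the two maps have the same image, then $f_1\circ P=f_2$ on the support of $Z$ for some permutation matrix $P$.*

*Proof.* Let $D=\{v: f_2(v)\in f_1(I^k)\}$. On $D$, the map $q=f_1^{-1}\circ f_2$ is an order isomorphism. Both $D$ and $q$ are Borel, because $f_1$ maps relatively closed subsets of $I^k$ to countable unions of compact sets.

Since $f_2(Z)\overset{d}{=}f_1(Z)$, we have $Z\in D$ almost surely and $q(Z)\overset{d}{=}Z$. We discard the null event $Z\notin D$. The set $D$ is dense: in case (a) because it has probability one, and in case (b) because it is all of $I^k$. Let $\pi$ be given by Lemma 1.

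For each $i$ and each real $s$, one of the events

$$\{Z_i\le s\}\qquad\text{and}\qquad\{q_{\pi(i)}(Z)\le s\}$$

contains the other. If not, there would be $u,v\in D$ with $u_i\le s<v_i$ and $q_{\pi(i)}(v)\le s<q_{\pi(i)}(u)$, contradicting Lemma 1. The two events have equal probability, because $q_{\pi(i)}(Z)\overset{d}{=}Z_{\pi(i)}\overset{d}{=}Z_i$. So they differ by a null set. Letting $s$ range over the rationals gives $q_{\pi(i)}(Z)=Z_i$ almost surely.

Define $P$ by $(Pv)_{\pi(i)}=v_i$. Then $f_2(Z)=f_1(q(Z))=f_1(PZ)$ almost surely. The set $\{v: f_1(Pv)=f_2(v)\}$ is closed in $I^k$ and has probability one, so it contains the support of $Z$. ∎

### A.3 Consequences

The main proof is complete, and does not depend on anything below.

**Known noise (proof of Corollary 1).** By independence, the characteristic functions satisfy $\varphi_{f_1(Z)}\varphi_{\epsilon'}=\varphi_{f_2(Z)}\varphi_{\epsilon'}$. Thus $\varphi_{f_1(Z)}=\varphi_{f_2(Z)}$ on a dense set, and by continuity everywhere. Characteristic functions determine distributions, so Proposition 1 applies. ∎

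**Equality on a product of supports.** In case (b), the conclusion extends to $S^k$, where $S\subseteq I$ is the support of the common marginal. Here $q$ is a bijection of $I^k$, so Lemma 1 also gives a permutation $\sigma$ for $q^{-1}$. For all $u,v\in I^k$,

$$u_i<v_i\implies q_{\pi(i)}(u)<q_{\pi(i)}(v)\implies u_{\sigma(\pi(i))}<v_{\sigma(\pi(i))}.$$

This forces $\sigma(\pi(i))=i$, so (2) is an equivalence. Hence $q_{\pi(i)}(v)=h_i(v_i)$ for an increasing bijection $h_i$ of $I$, which is necessarily continuous. This recovers Lemma 1 of Pierson et al. without smoothness. Since $h_i(Z_i)=Z_i$ almost surely, $h_i$ fixes $S$ pointwise, and $q=P$ on $S^k$.

**Unequal marginals.** Suppose that $Z$ has full support and continuous, possibly different, marginal distribution functions $F_i$. The map $F(v)=(F_1(v_1),\dots,F_k(v_k))$ is an order isomorphism and a homeomorphism onto $(0,1)^k$. The vector $F(Z)$ has full support there and uniform marginals. Applying Proposition 1 to $f_1\circ F^{-1}$ and $f_2\circ F^{-1}$ gives

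$$f_2=f_1\circ F^{-1}\circ P\circ F.$$

So the model is identifiable up to a permutation of the quantiles.

## B Counterexamples

In each example, the maps and their inverses are twice continuously differentiable.

**Example 1 (unequal marginals).** Let $Z_1$ and $Z_2/2$ be independent standard lognormals. On $(0,\infty)^2$, take $f_1(v)=v$ and $f_2(v)=(v_2/2,\,2v_1)$. Both (a) and (b) hold and $f_1(Z)\overset{d}{=}f_2(Z)$, but $f_2$ is not a permutation of coordinates.

**Example 2 (off the support).** On $\mathbb R$, the order isomorphisms $f_1(v)=v$ and $f_2(v)=v+\min(v,0)^3$ generate the same data for every positive $Z$. They differ at every $v<0$.

**Example 3 (neither (a) nor (b)).** Let $Z$ be uniform on $\alpha=(1,3)$, $\beta=(2,2)$ and $\gamma=(3,1)$, so that its marginals are equal. Choose a smooth, compactly supported $\psi\colon\mathbb R\to\mathbb R^2$ with $\psi(-2)=\beta$, $\psi(0)=\alpha$ and $\psi(2)=\gamma$. For large $C$, the map

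$$m(v)=\psi(v_1-v_2)+C(v_1+v_2-4)\,(1,1)$$

has non-negative partial derivatives. It swaps $\alpha$ with $\beta$ and fixes $\gamma$.

Thus $f_1(v)=(v,m(v))$ and $f_2(v)=(m(v),v)$ are order isomorphisms into $\mathbb R^4$, whose inverses are restrictions of linear projections. Both $f_1(Z)$ and $f_2(Z)$ are uniform on $(\alpha,\beta)$, $(\beta,\alpha)$ and $(\gamma,\gamma)$. Yet $f_1(P\beta)=(\beta,\alpha)\ne(\alpha,\beta)=f_2(\beta)$ for both permutation matrices $P$.

**Example 4 (arbitrary known noise).** Let $p$ be the average of the Fejér density, proportional to $(1-\cos x)/x^2$, and its translate by $1$. Then $p$ is smooth and positive, and its characteristic function vanishes outside $[-1,1]$. The function $\tilde p(x)=p(x)(1+\tfrac12\cos3x)$ has the same Fourier transform as $p$ on $[-1,1]$. So $\tilde p$ is a different positive density with $\tilde p*p=p*p$.

Let $f_1,f_2\colon(0,\infty)\to\mathbb R$ be the increasing maps that carry a lognormal $Z$ to $p$ and to $\tilde p$. They are distinct, but generate the same data when $\epsilon'$ has density $p$.
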